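\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}

\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Xh}{\hat{X}}
\newcommand{\Hh}{\hat{H}}
\newcommand{\ph}{\hat{p}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\e}{\epsilon}
\newcommand{\KL}{D_{\rm KL}}
\let\P\relax
\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the robustness of quantized MAP compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized maximum a posteriori (Q-MAP) decoding estimates $X^n$ from
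$Y^m=AX^n$ by minimizing a measurement error plus a weighted count of short
blocks. Jalali proved that, for $\Psi^*$-mixing sources and Gaussian $A$,
weights computed from the block frequencies of the quantized input give
recovery at every sampling rate above the upper information dimension. She
also proved that a normalized error $\e_w$ in the weights costs at most
$3\e_w$ in rate. Her proof builds on the analysis of the universal decoder
known as Lagrangian minimum entropy pursuit (L-MEP). We give a short, direct
proof that uses a Kraft sum, one Gaussian integral, and the inequalities of
Gibbs, Markov and Chebyshev. It needs no Lempel--Ziv coding, no convergence of
empirical distributions and no singular value estimate, and it lowers $3\e_w$
to $2\e_w$. A few more lines give the recovery theorems for L-MEP and for
Q-MAP, the latter without a technical condition that was conjectured to be
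unnecessary.
\end{abstract}

\section{Introduction}

Suppose that a stationary source $\Xb$ emits $X^n\in\mathbb{R}^n$, and that a
decoder sees only $Y^m=AX^n$, where $A$ is a known $m\times n$ Gaussian matrix.
When $m<n$, the decoder must use the structure of the source to choose among
the vectors that fit the data. One way to do so is to search over $b$-bit
quantized vectors and minimize
\begin{align}\label{eq:generic}
c(u^n)+\frac{\lambda}{n^2}\|Au^n-Y^m\|^2,
\end{align}
where the penalty $c$ is small on structured vectors.

Two penalties have been studied in detail. In Lagrangian minimum entropy
pursuit (L-MEP), $c$ is the conditional empirical entropy, so the source
distribution need not be known. This decoder was proposed in
\cite{BaronDuarte,ZhuBaronDuarte}. Jalali and Poor \cite{JalaliPoor} proved
that it recovers $\Psi^*$-mixing sources at all sampling rates $m/n$ above the
upper information dimension $\bar d_o(\Xb)$. Gutman and \'Spiewak
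\cite{GutmanSpiewak} have since shown, under a regularity condition, that no
decoder succeeds below this rate. In the quantized maximum a posteriori (Q-MAP)
decoder of Jalali and Maleki \cite{JalaliMaleki}, $c$ is a linear function of
the block frequencies of $u^n$, with weights given by the source distribution.

Jalali \cite{Jalali} connected the two decoders by linearizing the empirical
entropy. Her main result concerns the weights $\Wb^*$ obtained by linearizing
at the quantized input. These weights achieve the rate $\bar d_o(\Xb)$, errors
of size $o(b)$ in them are harmless, and errors of size $\e_wb$ are absorbed by
raising the rate by $3\e_w$ \cite[Theorems 4, 6 and 8]{Jalali}. The proof in
\cite{Jalali}, which is the only one we know of, shows that the output has
small empirical entropy and then joins the analysis of L-MEP in
\cite{JalaliPoor}. Written out in full, it uses
\begin{enumerate}
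\item[i)] exponential convergence of the empirical distributions of a
$\Psi^*$-mixing process \cite{Shields}, over a growing alphabet;
\item[ii)] a bound on the Lempel--Ziv code length in terms of the empirical
entropy, again over a growing alphabet;
\item[iii)] a tail bound for the largest singular value of $A$;
\item[iv)] a union bound over the sequences of small Lempel--Ziv length, with a
$\chi^2$ tail estimate at a tuned threshold.
\end{enumerate}

This paper gives a proof that does not pass through L-MEP. The weights $\Wb^*$
are negative logarithms of conditional probabilities, so their penalty already
satisfies a Kraft inequality. They depend on $X^n$, but this causes no trouble,
because we condition on $X^n$ and average over $A$. A single first-moment
computation then replaces ii) and iv). The measurement error has to be bounded
from above at only one vector, so its mean replaces iii). The empirical entropy
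of the input has to be bounded only from above, so the variance of one scalar
average replaces i). The complete proof is Section~\ref{sec:proof-main}, and it
quotes no result from \cite{Jalali,JalaliPoor,JalaliMaleki}.

The individual tools are old. Applying Markov's inequality to a Kraft-weighted
sum is the method of Barron and Cover \cite{BarronCover} for minimum
description length estimators; see also \cite{Zhang}. The Gaussian integral is
the one behind the $\chi^2$ bound in \cite{MCP}. Bounding the empirical entropy
by its linearization is taken from \cite{JalaliMontanariWeissman,Jalali}, and
comparing the output with the quantized input is taken from
\cite{JalaliPoor,Jalali}. The variance bound adapts the textbook proof of the
asymptotic equipartition property. Our contribution is to observe that these
tools suffice.

Section~\ref{sec:background} collects the definitions.
Section~\ref{sec:weights} describes the decoders and two elementary properties
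of their weights. The theorems are stated in Section~\ref{sec:robustness} and
proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} is a summary.

\section{Background}\label{sec:background}

\subsection{Notation}
We write $x_i^j=(x_i,\ldots,x_j)$ and $x^j=x_1^j$. The norm $\|\cdot\|$ is
Euclidean, and $\log$ has base 2. The $b$-bit quantization
$[x]_b=2^{-b}\lfloor 2^bx\rfloor$ acts on vectors coordinatewise. The source
$\Xb=\{X_i\}_{i\ge1}$ is stationary with alphabet $\Xc\subset\mathbb{R}$, and
\[
Z_i=[X_i]_b,\qquad \Xc_b=\{[x]_b:x\in\Xc\},\qquad M=|\Xc_b|.
\]
We take $\Xc$ to be bounded, so that $\log M\le b+O(1)$. This is assumed in
\cite{JalaliPoor,JalaliMaleki} and is implicit in the proofs of \cite{Jalali}.
Section~\ref{sec:unbounded} shows that the main theorem holds without it.
``With high probability'' (w.h.p.) means with probability tending to one as
$n\to\infty$.

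\subsection{Information dimension}
\begin{definition}[\cite{JalaliPoor}]
The upper information dimension of order $\ell$ and the upper information
dimension of $\Xb$ are
\[
\bar d_\ell(\Xb)=\limsup_{b\to\infty}\frac{H([X_{\ell+1}]_b\,|\,[X^\ell]_b)}{b},
\qquad
\bar d_o(\Xb)=\lim_{\ell\to\infty}\bar d_\ell(\Xb).
\]
\end{definition}
The limit exists because $\bar d_\ell(\Xb)$ is non-increasing in $\ell$.

\subsection{Conditional empirical entropy}
Given an order $k<n$, put $N=n-k$. The block frequencies of $u^n\in\Xc_b^n$ are
\[
\ph_{k+1}(a^{k+1}|u^n)=\frac1N\,\big|\{i:\ k<i\le n,\ u_{i-k}^i=a^{k+1}\}\big|,
\]
and $\ph_k(\cdot|u^n)$ is their marginal on the first $k$ coordinates. The
conditional empirical entropy $\Hh_k(u^n)$ is $H(U_{k+1}|U^k)$ for
$U^{k+1}\sim\ph_{k+1}(\cdot|u^n)$.

\subsection{$\Psi^*$-mixing processes}
Let $\psi^*(g)\in[1,\infty]$ be the least constant such that
\begin{align}\label{eq:mixing}
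\P(\mathcal{A}\cap\mathcal{B})\le\psi^*(g)\P(\mathcal{A})\P(\mathcal{B})
\end{align}
for all $j$, all $\mathcal{A}\in\sigma(X_i:i\le j)$ and all
$\mathcal{B}\in\sigma(X_i:i\ge j+g)$.
\begin{definition}
The process $\Xb$ is $\Psi^*$-mixing if $\psi^*(g)\to1$ as $g\to\infty$.
\end{definition}

\section{From weights to code lengths}\label{sec:weights}

The following setup, which is that of \cite{Jalali}, is in force from now on.
The source is stationary and $\Psi^*$-mixing. The matrix
$A\in\mathbb{R}^{m\times n}$, with $m=m_n$, has i.i.d.\ $\mathcal{N}(0,1)$
entries and is independent of the source, and $Y^m=AX^n$. For a fixed $r>1$,
we set $\lambda=(\log n)^{2r}$ and let $b$ be $r\log\log n$ rounded down or up.
Thus
\begin{align}\label{eq:parameters}
b\to\infty,\qquad 4^{b-1}\le\lambda\le4^{b+1}.
\end{align}
Write
\[
R(u^n)=\frac{\lambda}{n^2}\|A(u^n-X^n)\|^2
\]
for the second term of \eqref{eq:generic}. We say that an estimate $\Xh^n$
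\emph{recovers the source} if $\|\Xh^n-X^n\|/\sqrt n\to0$ in probability.

L-MEP minimizes $\Hh_k+R$ over $\Xc_b^n$. Given weights
$\wb=(w_{a^{k+1}}:a^{k+1}\in\Xc_b^{k+1})$ in $(-\infty,\infty]$, the linearized
decoder, called approximate MEP (A-MEP) in \cite{Jalali}, is
\begin{align}\label{eq:amep}
\Xh^n\in\argmin_{u^n\in\Xc_b^n}\big[c_{\wb}(u^n)+R(u^n)\big],
\end{align}
where
\[
c_{\wb}(u^n)=\sum_{a^{k+1}}w_{a^{k+1}}\,\ph_{k+1}(a^{k+1}|u^n)
=\frac1N\sum_{i=k+1}^nw_{u_{i-k}^i}
\]
and $\infty\cdot0=0$. Ties may be broken in any measurable way.

\begin{definition}
The weights $\wb$ are \emph{admissible} if
$\sum_{a_{k+1}}2^{-w_{a^{k+1}}}\le1$ for every context $a^k\in\Xc_b^k$.
\end{definition}

Negative logarithms of conditional probabilities are admissible. The main
example is given by the \emph{empirical weights} $\wb(u^n)$ of a sequence,
\[
w_{a^{k+1}}(u^n)=\log\frac{\ph_k(a^k|u^n)}{\ph_{k+1}(a^{k+1}|u^n)}.
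\]
Such formulas leave the weights undefined on contexts of probability zero.
There we use any fixed admissible values, for instance $+\infty$ or $\log M$.
The reference weights of \cite{Jalali} are
\[
\Wb^*=\wb(Z^n).
\]

Admissible weights have two properties. First, Gibbs' inequality (entropy is at
most cross-entropy), applied in each context, gives
\begin{align}\label{eq:gibbs}
\Hh_k(u^n)\le c_{\wb}(u^n),\qquad\text{with equality for }\wb=\wb(u^n).
\end{align}
Second, since $c_{\wb}\ge0$ and $n\ge N$, summing over
$u_n,u_{n-1},\ldots,u_{k+1}$ in this order gives the Kraft inequality
\begin{align}\label{eq:kraft}
\sum_{u^n\in\Xc_b^n}2^{-nc_{\wb}(u^n)}
\le\sum_{u^n\in\Xc_b^n}\ \prod_{i=k+1}^n2^{-w_{u_{i-k}^i}}\le M^k.
\end{align}

\section{Robustness to the weights}\label{sec:robustness}

A decoder does not know $\Wb^*$ and must work with an estimate $\Wb$. The
problem studied in \cite{Jalali} is the following.

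\begin{question}
Given a bound on the error in $\Wb$, which sampling rates guarantee that A-MEP
recovers the source?
\end{question}

The main theorem treats errors in the maximum norm. As weights can be infinite,
$\|\Wb-\Wb^*\|_\infty\le t$ means that $\Wb^*-t\le\Wb\le\Wb^*+t$ entrywise.

\begin{theorem}\label{thm:main}
Let $k=k_n\to\infty$ with $k=o(n/\log n)$, and let $\e_w\ge0$. Let
$\Wb=\Wb_n$ be random weights, which may depend on both $X^n$ and $A$, such
that $\|\Wb-\Wb^*\|_\infty\le\e_wb$ w.h.p. If
\[
\liminf_{n\to\infty}\frac mn>\bar d_o(\Xb)+2\e_w,
\]
then the output $\Xh^n$ of \eqref{eq:amep} with weights $\Wb$ satisfies
\[
\frac1{\sqrt n}\|X^n-\Xh^n\|\stackrel{\rm P}{\to}0.
\]
\end{theorem}
See Section~\ref{sec:proof-main} for the proof.

Theorem~\ref{thm:main} contains three theorems of \cite{Jalali}, all of which
assume the stronger condition $k=o(\log n/\log\log n)$.
\begin{enumerate}
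\item Theorem 8 there assumes $\e_w>0$ and
$m\ge(1+\delta)(\bar d_o(\Xb)+3\e_w)n$ with $\delta>0$. This implies our rate
condition.
\item Theorem 6 there assumes that $\|\Wb-\Wb^*\|_\infty/b\to0$ in probability
and $m\ge(1+\delta)\bar d_o(\Xb)n$. Take $\e_w=\delta\bar d_o(\Xb)/3$.
\item Theorem 4 there is the case $\Wb=\Wb^*$ of the previous item.
\end{enumerate}

\begin{remark}\label{rem:zero}
If $\bar d_o(\Xb)=0$, the condition $m\ge(1+\delta)\bar d_o(\Xb)n$ is empty,
and we read it as $\liminf m/n>0$. Some such reading is necessary. Let the
source be i.i.d.\ Bernoulli$(1/4)$ on $\{0,1\}$, and let $m=1$. If $k$ grows
slowly enough, the law of large numbers shows that $c_{\Wb^*}(u^n)$ differs
from $\log\frac43+\frac{\log3}{n}\sum_iu_i$ by an amount that tends to zero in
probability, uniformly in $u^n$. Also $\E R(0^n)\le\lambda/n\to0$. The
minimizer therefore has a vanishing fraction of ones, and recovery fails.
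\end{remark}

The method also covers the other recovery theorems in \cite{Jalali}. Part (a)
of the next result is the theorem of Jalali and Poor, quoted as
\cite[Theorem 2]{Jalali}. Part (b), with $\e_w$ arbitrarily small, gives
\cite[Theorem 7]{Jalali}.

\begin{theorem}\label{thm:kl}
Let $k=k_n\to\infty$ with $k=o(\log n/\log\log n)$.
\begin{enumerate}
\item[(a)] If $\liminf m/n>\bar d_o(\Xb)$, then L-MEP recovers the source.
\item[(b)] Let $q_{k+1}$ be a random distribution on $\Xc_b^{k+1}$ such that
$\KL(\ph_{k+1}(\cdot|Z^n)\|q_{k+1})\le\e_wb$ w.h.p. If
$\liminf m/n>\bar d_o(\Xb)+\e_w$, then A-MEP with weights
$W_{a^{k+1}}=-\log q_{k+1}(a_{k+1}|a^k)$ recovers the source.
\end{enumerate}
\end{theorem}
See Section~\ref{sec:proof-kl} for the proof.

Finally, Q-MAP is the decoder \eqref{eq:amep} with $k$ fixed and
$w_{a^{k+1}}=-\log\P(Z_{k+1}=a_{k+1}|Z^k=a^k)$.

\begin{theorem}\label{thm:qmap}
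If $\liminf m/n>\bar d_k(\Xb)$, then Q-MAP recovers the source.
\end{theorem}
See Section~\ref{sec:proof-qmap} for the proof.

\begin{remark}
The theorem of Jalali and Maleki, as quoted in \cite[Theorem 5]{Jalali}, also
requires every nonzero probability $\P(Z^{k+1}=a^{k+1})$ to be at least a
constant times $M^{-(k+1)}$. Theorem~\ref{thm:qmap} confirms their conjecture,
recorded in \cite[Remark 2]{Jalali}, that this can be dropped.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

We use two lemmas. The first concerns the matrix and the second concerns the
source.

\begin{lemma}\label{lem:matrix}
Let $c:\Xc_b^n\to[0,\infty]$ be a random function such that $(c,X^n)$ is
independent of $A$ and
\[
\sum_{u^n}2^{-nc(u^n)}\le K
\]
for a deterministic $K=2^{o(nb)}$. Let $0\le\rho<\liminf m/n$. If
$\Xh^n\in\Xc_b^n$ satisfies
\[
c(\Xh^n)+R(\Xh^n)\le\rho b+R(Z^n)\qquad\text{w.h.p.},
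\]
then $\Xh^n$ recovers the source.
\end{lemma}

\begin{proof}
Given $(c,X^n)$, the variable $nR(u^n)$ has the law of
$\theta(G_1^2+\cdots+G_m^2)$, where $\theta=\lambda\|u^n-X^n\|^2/n$ and the
$G_j$ are i.i.d.\ $\mathcal{N}(0,1)$.

Choose $\gamma>0$ with $\rho n\le(1-2\gamma)m$ for large $n$. For $u^n=Z^n$ we
have $\theta\le\lambda4^{-b}\le4$, so $\E[nR(Z^n)]\le4m$. Since $b\to\infty$,
Markov's inequality gives $nR(Z^n)\le\gamma bm$ w.h.p. Hence, w.h.p.,
\begin{align}\label{eq:cheap}
nc(\Xh^n)+nR(\Xh^n)\le(1-\gamma)bm.
\end{align}

Fix $\e\in(0,1)$, and call $u^n$ \emph{far} if $\|u^n-X^n\|\ge\e\sqrt n$. For
far $u^n$ we have $\theta\ge4^{b-1}\e^2$ by \eqref{eq:parameters}, so
\begin{align}\label{eq:gauss}
\E\big[2^{-nR(u^n)}\,\big|\,c,X^n\big]=(1+2\theta\ln2)^{-m/2}
\le(2^{b-1}\e)^{-m}.
\end{align}
Therefore
\begin{align}\label{eq:sum}
S=\sum_{u^n\text{ far}}2^{-nc(u^n)-nR(u^n)}
\qquad\text{satisfies}\qquad
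\E S\le K(2^{b-1}\e)^{-m}.
\end{align}
If $\Xh^n$ is far and \eqref{eq:cheap} holds, then $S\ge2^{-(1-\gamma)bm}$. By
Markov's inequality, this has probability at most $K(2/\e)^m2^{-\gamma bm}$.
The bound tends to zero, because $b\to\infty$ and $\log K=o(nb)=o(mb)$.
\end{proof}

For a fixed $\ell\ge0$, let $p_\ell(a|s)=\P(Z_{\ell+1}=a|Z^\ell=s)$ and
$f_i=-\log p_\ell(Z_i|Z_{i-\ell}^{i-1})\ge0$.

\begin{lemma}\label{lem:source}
If $\ell\le k=o(n)$ and $d>\bar d_\ell(\Xb)$, then
$\frac1N\sum_{i=k+1}^nf_i\le db$ w.h.p.
\end{lemma}

\begin{proof}
The $f_i$ are identically distributed, with mean $\mu=H(Z_{\ell+1}|Z^\ell)$,
and $\limsup\mu/b<d$. By Chebyshev's inequality, it suffices to show that their
average has variance $o(b^2)$.

In any context, the symbols of conditional probability below $2^{-t}$ have
total conditional probability at most $M2^{-t}$. Thus $\P(f_i>t)\le M2^{-t}$,
and so $\E f_i^2=O(b^2)$.

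Let $g=\lceil\sqrt n\,\rceil$. If $|i-j|\ge g+\ell$, then \eqref{eq:mixing}
gives
\[
\P(f_i>s,\,f_j>t)\le\psi^*(g)\P(f_i>s)\P(f_j>t).
\]
Integrating over $s,t\ge0$ yields $\Cov(f_i,f_j)\le(\psi^*(g)-1)\mu^2$. There
are at most $2(g+\ell)N$ other pairs $(i,j)$, and each has covariance at most
$\E f_i^2$. Hence
\[
\Var\Big(\frac1N\sum_{i=k+1}^nf_i\Big)
\le\Big(\psi^*(g)-1+\frac{2(g+\ell)}N\Big)\E f_n^2=o(b^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given any $d>\bar d_o(\Xb)$, fix $\ell$ with $\bar d_\ell(\Xb)<d$. Once
$k\ge\ell$, the weights $-\log p_\ell(a_{k+1}|a_{k+1-\ell}^k)$ are admissible.
So \eqref{eq:gibbs} and Lemma~\ref{lem:source} give
\begin{align}\label{eq:input}
c_{\Wb^*}(Z^n)=\Hh_k(Z^n)\le\frac1N\sum_{i=k+1}^nf_i\le db\qquad\text{w.h.p.}
\end{align}
Take $d$ such that also $d+2\e_w<\liminf m/n$. With high probability, the
penalties $c_{\Wb}$ and $c_{\Wb^*}$ differ by at most $\e_wb$ at every $u^n$.
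Since $\Xh^n$ minimizes $c_{\Wb}+R$, it follows that, w.h.p.,
\[
c_{\Wb^*}(\Xh^n)+R(\Xh^n)\le c_{\Wb}(Z^n)+R(Z^n)+\e_wb
\le(d+2\e_w)b+R(Z^n).
\]
The penalty $c_{\Wb^*}$ is determined by $X^n$. By \eqref{eq:kraft},
Lemma~\ref{lem:matrix} applies to it with $K=M^k=2^{o(nb)}$ and
$\rho=d+2\e_w$.
\end{proof}

\begin{remark}
Mixing was used only through the following property: for some $g=o(n)$, two
blocks of $\ell+1$ quantized symbols at distance at least $g$ have joint
probabilities at most $1+o(1)$ times the products of their marginals,
uniformly. All three theorems hold for stationary sources that have this
property for every $\ell$. Bounds of this form are what
\cite[Section IV-B]{JalaliMaleki} uses for weak $\Psi_q^*$-mixing Markov
sources. For example, if the source jumps with probability $p>0$ to a fresh
uniform point of $[0,1]$ and otherwise keeps its value, the factor is at most
$1+2^b(1-p)^g$.
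\end{remark}

\subsection{Proof of Theorem \ref{thm:kl}}\label{sec:proof-kl}

The weights $\wb(u^n)$ are determined by $M^{k+1}$ block counts, so they take
at most $(n+1)^{M^{k+1}}$ values. Group the sequences by this value. The
equality case of \eqref{eq:gibbs}, together with \eqref{eq:kraft}, gives
\[
\sum_{u^n}2^{-n\Hh_k(u^n)}\le(n+1)^{M^{k+1}}M^k=2^{o(n)},
\]
because $M^{k+1}=n^{o(1)}$. (This is the usual counting of types
\cite{CoverThomas}.) So Lemma~\ref{lem:matrix} can be used with $c=\Hh_k$. Take
$d>\bar d_o(\Xb)$ close to $\bar d_o(\Xb)$.

In (a), minimality and \eqref{eq:input} give
$\Hh_k(\Xh^n)+R(\Xh^n)\le db+R(Z^n)$ w.h.p., and the lemma applies with
$\rho=d$.

In (b), let $q_k$ be the marginal of $q_{k+1}$ on the first $k$ coordinates. As
in \cite{Jalali}, the chain rule gives, w.h.p.,
\begin{align}
c_{\Wb}(Z^n)&=\Hh_k(Z^n)+\KL(\ph_{k+1}(\cdot|Z^n)\|q_{k+1})
-\KL(\ph_k(\cdot|Z^n)\|q_k)\nonumber\\
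&\le(d+\e_w)b.\label{eq:chain}
\end{align}
Since $\Wb$ is admissible, \eqref{eq:gibbs} and minimality give, w.h.p.,
\[
\Hh_k(\Xh^n)+R(\Xh^n)\le c_{\Wb}(\Xh^n)+R(\Xh^n)\le(d+\e_w)b+R(Z^n).
\]
The lemma applies with $\rho=d+\e_w$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:qmap}}\label{sec:proof-qmap}

Choose $d$ with $\bar d_k(\Xb)<d<\liminf m/n$. Lemma~\ref{lem:source} with
$\ell=k$ says that $c_{\wb}(Z^n)\le db$ w.h.p. By minimality and
\eqref{eq:kraft}, Lemma~\ref{lem:matrix} applies with $c=c_{\wb}$, $K=M^k$ and
$\rho=d$.\hfill$\square$

\subsection{Extension to unbounded alphabets}\label{sec:unbounded}

Theorems~\ref{thm:main} and~\ref{thm:qmap} hold for every
$\Xc\subset\mathbb{R}$. Their proofs used the size $M$ in two places, which we
now modify.

\emph{The bound \eqref{eq:sum} for $c=c_{\wb}$ with $\wb$ admissible.} For
large $n$ we have $m\ge2k$. For far $u^n$, the expectation in \eqref{eq:gauss}
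is then at most
\[
(1+\theta)^{-(m-2k)/2}(1+\theta)^{-k}
\le(2^{b-1}\e)^{-(m-2k)}\prod_{i=1}^k\Big(1+\frac\lambda n(u_i-X_i)^2\Big)^{-1}.
\]
Multiply by $2^{-nc_{\wb}(u^n)}$ and sum over $u_n,\ldots,u_{k+1}$ as in
\eqref{eq:kraft}. Each factor of the product is unimodal in $u_i$. Its sum over
$2^{-b}\mathbb{Z}$ is therefore at most its maximum plus $2^b$ times its
integral, which is $1+2^b\pi\sqrt{n/\lambda}\le8\sqrt n$. So \eqref{eq:sum}
holds with $K=(2\cdot4^b\sqrt n)^k=2^{o(n)}$. In particular $S<\infty$ almost
surely. Only finitely many $u^n$ are not far, so $c_{\wb}+R$ has finite
sublevel sets. The minimum in \eqref{eq:amep} is thus attained for $\wb$ and
for all weights at finite distance from $\wb$.

\emph{The second moment in Lemma~\ref{lem:source}.} Since
$\bar d_\ell(\Xb)<d<\infty$, there is a fixed $b_0$ with
$H([X_{\ell+1}]_{b_0}|[X^\ell]_{b_0})<\infty$. Define $h_i$ like $f_i$, but at
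level $b_0$. Each level-$b_0$ symbol has at most $2^b$ refinements at level
$b\ge b_0$, so
\[
\E2^{f_i-h_i}\le\sum_{s,a}\P(Z^\ell=s)\,
\P\big([X_{\ell+1}]_{b_0}=[a]_{b_0}\,\big|\,[X^\ell]_{b_0}=[s]_{b_0}\big)\le2^b.
\]
Thus $f_i'=\max(f_i-h_i,0)$ is a non-negative function of $Z_{i-\ell}^i$ with
mean at most $\mu$, and $\P(f_i'>t)\le2^{b-t}$ for $t\ge0$. The proof of
Lemma~\ref{lem:source} applies to $f_i'$. Finally, $f_i\le f_i'+h_i$, and the
average of the $h_i$ has a fixed finite mean, so it is $o(b)$ in probability.
The lemma follows for $f_i$.

Theorem~\ref{thm:kl}(b) extends as well when $(q_{k+1},X^n)$ is independent of
$A$: use \eqref{eq:chain} and take $c=c_{\Wb}$ in Lemma~\ref{lem:matrix}.

\section{Conclusion}\label{sec:conclusion}

The robustness theorem of \cite{Jalali} follows from two estimates. A variance
bound shows that the quantized input costs at most about $\bar d_o(\Xb)nb$ bits
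under its own empirical weights. A first-moment bound shows that every
candidate far from the input costs at least about $mb$ bits once its
measurement error is included. An error of $\e_wb$ in the weights moves each of
these costs by at most $\e_wnb$, so recovery holds at all rates above
$\bar d_o(\Xb)+2\e_w$. The second estimate uses only a Kraft inequality for the
penalty, which is why the same argument covers L-MEP and Q-MAP.

\begin{thebibliography}{10}

\bibitem{BaronDuarte}
D.~Baron and M.~F. Duarte.
\newblock Universal {MAP} estimation in compressed sensing.
\newblock In {\em Proc. 49th Allerton Conf. on Communication, Control, and
Computing}, pages 768--775, 2011.

\bibitem{ZhuBaronDuarte}
J.~Zhu, D.~Baron, and M.~F. Duarte.
\newblock Recovery from linear measurements with complexity-matching universal
signal estimation.
\newblock {\em IEEE Trans. Signal Processing}, 63(6):1512--1527, 2015.

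\bibitem{JalaliPoor}
S.~Jalali and H.~V. Poor.
\newblock Universal compressed sensing for almost lossless recovery.
\newblock {\em IEEE Trans. Inform. Theory}, 63(5):2933--2953, 2017.
arXiv:1406.7807.

\bibitem{GutmanSpiewak}
Y.~Gutman and A.~\'Spiewak.
\newblock Optimal compressed sensing for mixing stochastic processes.
\newblock arXiv:2507.23175, 2025.

\bibitem{JalaliMaleki}
S.~Jalali and A.~Maleki.
\newblock New approach to {B}ayesian high-dimensional linear regression.
\newblock arXiv:1607.02613, 2016.

\bibitem{Jalali}
S.~Jalali.
\newblock Theoretical links between universal and {B}ayesian compressed sensing
algorithms.
\newblock arXiv:1801.01069, 2018.

\bibitem{Shields}
P.~C. Shields.
\newblock {\em The Ergodic Theory of Discrete Sample Paths}.
\newblock American Mathematical Society, 1996.

\bibitem{BarronCover}
A.~R. Barron and T.~M. Cover.
\newblock Minimum complexity density estimation.
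\newblock {\em IEEE Trans. Inform. Theory}, 37(4):1034--1054, 1991.

\bibitem{Zhang}
T.~Zhang.
\newblock From $\epsilon$-entropy to {KL}-entropy: Analysis of minimum
information complexity density estimation.
\newblock {\em Ann. Statist.}, 34(5):2180--2210, 2006.

\bibitem{MCP}
S.~Jalali and A.~Maleki.
\newblock Minimum complexity pursuit.
\newblock arXiv:1110.3561, 2011.

\bibitem{JalaliMontanariWeissman}
S.~Jalali, A.~Montanari, and T.~Weissman.
\newblock Lossy compression of discrete sources via the {V}iterbi algorithm.
\newblock {\em IEEE Trans. Inform. Theory}, 58(4):2475--2489, 2012.

\bibitem{CoverThomas}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, 2nd edition, 2006.

\end{thebibliography}
\end{document}
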